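# Volumetric Stretch Energy Minimization Converges at the Sharp Rate 2/3, but Its Associated Mass Transport Is Not Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volumetric stretch energy minimization (VSEM) is a fixed-point iteration that maps a tetrahedral solid onto a ball with little volume distortion. Its known convergence theorem assumes spectral properties of the iterates on one fixed mesh. We identify VSEM as a nonlinear Uzawa iteration and derive a convergence theory from hypotheses on the data alone. The continuous iteration converges to a mass-preserving diffeomorphism at the sharp rate $2/3$, whatever the shape of the solid. This holds for the original method when the initial volume distortion is small, and for every smooth initial diffeomorphism when the masses are switched on gradually. On unstructured meshes of size $h$, about $\log_{3/2}(1/h)$ steps give a bijective map with gradient error $\mathcal O(h^{1-\eta})$ in the maximum norm, for every $\eta>0$. We then show that the associated projected gradient method does not compute the optimal mass transport map in the continuum limit. On nearly spherical solids, its cost exceeds the optimum by an explicit factor between $28/27$ and $3/2$. A modified step converges linearly to the optimal map on these solids.

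**Key words.** volume-preserving parameterization, optimal mass transport, Cosserat spectrum, mesh refinement, bijectivity

**MSC codes.** 65D18, 65N30, 49Q22, 68U05

## 1. Introduction

A volume-preserving map from a solid to a ball transfers data, such as a brain image, to a standard domain without changing its sampling density. Smooth maps of this kind exist by the theorem of Dacorogna and Moser [8], and semi-discrete optimal mass transport (OMT) produces cell decompositions with prescribed volumes [10]. Applications often need a simplicial homeomorphism on a given mesh. The VSEM algorithm [20] seeks one by solving a sequence of weighted Laplace problems. Used as the projector in a gradient method, it also gives the volume-preserving OMT (VOMT) algorithm [11, 21].

Huang, Liao, Lin, Yueh, and Yau [11] began the analysis of both methods. Their R-linear estimate for VSEM concerns a subsequence and assumes spectral bounds on products of matrices built from the iterates. Their theorem for VOMT assumes that VSEM behaves like a nonexpansive nearest-point projection. They also observe that five steps of VSEM remove most of the distortion, although the iterates take hundreds of steps to settle. Tan et al. [19] extend VSEM to all dimensions and note that an exactly mass-preserving simplicial map need not exist. Liu et al. [14] replace the iteration by a globally convergent conjugate gradient method on a fixed mesh. These results do not bound the distortion of the output in terms of the mesh size, and they do not exclude folding.

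Mesh refinement has recently been studied for surfaces. Liu, Sakai, and Yueh [15] and Liu [12] treat minimizers of the stretch energy. Liu [13] proves $L^2$ convergence of a discrete parabolic flow on closed surfaces, using an error bound that grows exponentially in time. We know of no corresponding result for VSEM.

This paper makes three contributions.

1. We prove that continuous VSEM converges to a mass-preserving diffeomorphism at the sharp rate $2/3$, and we identify the leading error (Theorem 3.4). With a finite continuation in the masses, no smallness assumption is needed.
2. We prove that the discrete iterates are bijective and follow the continuous ones for $h^{-1/8}$ steps (Theorem 4.4). Hence $\lceil\log_{3/2}(1/h)\rceil$ steps give relative volume error $\mathcal O(h^{1-\eta})$ in every tetrahedron.
3. We show that the VSEM projector linearizes to the Stokes projection, and we compute the resulting excess cost of VOMT (Theorems 5.1 and 5.2). We then give a correction that converges to the OMT map near the ball (Theorem 5.4).

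Several tools are classical. The eigenvalues behind the rate $2/3$ go back to E. and F. Cosserat; see [7]. Continuation in the density is Moser's idea, and homotopy techniques were combined with VSEM in [21]. We also use Lagrangian coordinates as in [9], a logarithmic Gronwall argument as in [2], and Nitsche's weighted norms [16].

Section 2 formulates the iterations. Sections 3 and 4 treat continuous and discrete VSEM, Section 5 treats VOMT, and Section 6 concludes.

Our notation is as follows.

- $\mathbb B$ is the closed unit ball of $\mathbb R^3$, and $\mathbb S=\partial\mathbb B$.
- $(\nabla f)_{ij}=\partial_jf_i$ and $J_f=\det\nabla f$. The divergence of a matrix is taken by rows.
- $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product.
- $\|\cdot\|_{k,\alpha}$ is the $C^{k,\alpha}$ norm for a fixed $\alpha\in(0,1)$, and $[r]=\|\nabla r\|_{0,\alpha}$.
- $X=\{w\in C^{2,\alpha}(\mathbb B;\mathbb R^3): w|_{\mathbb S}=0\}$.
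- $I_h$ is nodal interpolation, and $\lambda=2/3$.

## 2. Discrete and continuous VSEM

The data are a compact solid $\mathcal M\subset\mathbb R^3$, an orientation-preserving $C^{2,\alpha}$ diffeomorphism $f^{(0)}:\mathcal M\to\mathbb B$, and a positive density $\mu\in C^{1,\alpha}(\mathcal M)$ with $\int\mu=|\mathbb B|$. The boundary map is $f^{(0)}|_{\partial\mathcal M}$. A diffeomorphism $f$ is *mass-preserving* if $J_f=\mu$.

Fix $\kappa>0$. A tetrahedral mesh $\mathcal M_h$, homeomorphic to a ball and carrying masses $\mu(\tau)$, is *admissible* if the following conditions hold.

- Its vertices lie in $\mathcal M$, and its boundary vertices lie on $\partial\mathcal M$.
- Each tetrahedron has diameter at most $h$ and inradius at least $\kappa h$.
- Any $x,x'\in\mathcal M_h$ are joined in $\mathcal M_h$ by a path of length at most $|x-x'|/\kappa$.
- At each vertex $v$ of $\tau$, we have $\big|\mu(\tau)/|\tau|-\mu(v)\big|\le h/\kappa$.

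The volumetric stretch Laplacian $L_V(f)$ of [11] is the stiffness matrix of the image mesh with coefficient $|f(\tau)|/\mu(\tau)$. Thus, for a simplicial map $g$ with vertex matrix $\mathbf g$,

$$\operatorname{trace}\big(\mathbf g^\top L_V(f)\mathbf g\big)=\sum_\tau\frac{|f(\tau)|^2}{\mu(\tau)}\,\big|\nabla g(\nabla f)^{-1}\big|^2. \tag{2.1}$$

A VSEM step minimizes (2.1) over $g$ with the boundary vertices fixed. Put $A(P)=(\operatorname{adj}P)(\operatorname{adj}P)^\top$. The step is the piecewise linear Galerkin method, with density $\mu(\tau)/|\tau|$, for

$$\operatorname{div}\big(\mu^{-1}\nabla g\,A(\nabla f)\big)=0\ \text{ in }\mathcal M,\qquad g=f^{(0)}\ \text{ on }\partial\mathcal M. \tag{2.2}$$

We denote the solution of (2.2) by $V_\mu(f)$.

**Algorithm 2.1 (VSEM with a continuation of length $N$).** Start from $f_h^{(0)}=I_hf^{(0)}$. For $m=0,1,\dots$:

1. Put $t_m=\min\{1,(m+1)/N\}$.
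2. Assemble $L=L_V(f_h^{(m)})$ with the masses $(1-t_m)|f_h^{(0)}(\tau)|+t_m\mu(\tau)$.
3. Obtain $f_h^{(m+1)}$ from $L_{\mathtt I,\mathtt I}\mathbf f_{\mathtt I}=-L_{\mathtt I,\mathtt B}\mathbf f_{\mathtt B}$, where $\mathtt I$ and $\mathtt B$ index the interior and boundary vertices.

For $N=1$ this is the iteration of [11, 20]. Its continuous counterpart and residuals are

$$f^{(m+1)}=V_{\mu_{t_m}}(f^{(m)}),\qquad \mu_t=(1-t)J_{f^{(0)}}+t\mu,\qquad r_m=J_{f^{(m)}}/\mu_{t_m}-1. \tag{2.3}$$

Since $\int r_m\mu_{t_m}=0$, we have $\|r_m\|_{1,\alpha}\le C[r_m]$.

The iteration does not depend on the coordinates in $\mathcal M$. If $\iota:\mathbb B\to\mathcal M$ is an orientation-preserving diffeomorphism, a change of variables gives

$$V_{(\mu\circ\iota)J_\iota}(f\circ\iota)=V_\mu(f)\circ\iota. \tag{2.4}$$

Likewise, (2.1) involves only the masses and the image vertices.

## 3. Convergence of continuous VSEM

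### 3.1. The linearized iteration

For $r\in L^2(\mathbb B)$, define

$$-\Delta Ur=\nabla r,\quad Ur\in H_0^1,\qquad Kr=r+\operatorname{div}Ur,\qquad \ell(r)=\frac{15}{4\pi}\int_{\mathbb B}r(y)\,y\,dy.$$

The operator $K$ propagates the pressure error in Uzawa's method for the Stokes system. The function $\ell(r)\cdot y$ is the orthogonal projection of $r$ onto linear functions. Schauder estimates give $\|Ur\|_{2,\alpha}+[Kr]\le C[r]$.

**Lemma 3.1.** *The function $Kr$ is harmonic and has the same mean $\bar r$ as $r$. There are probability measures $\pi_j$ on $[0,1]$ such that*

$$K^{j+1}r(y)=\int (Kr)(sy)\,d\pi_j(s),\qquad \int s^k\,d\pi_j(s)=\Big(\frac{k+1}{2k+1}\Big)^j. \tag{3.1}$$

*Moreover,*

$$\big[K^jr-\lambda^j\ell(r)\cdot y\big]\le C(3/5)^j[r]. \tag{3.2}$$

*Proof.* The first assertion follows from the definitions. If $p$ is a homogeneous harmonic polynomial of degree $k$, then $\Delta((1-|y|^2)\nabla p)=-2(2k+1)\nabla p$. Hence $Kp=\frac{k+1}{2k+1}p$, and

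$$Up=\frac{1-|y|^2}{2}\int_0^1t^2(\nabla p)(t^2y)\,dt,\qquad Kp=\frac12p+\frac12\int_0^1p(t^2y)\,dt. \tag{3.3}$$

By density, (3.3) holds for every harmonic $p\in L^2$. It expresses $K$ as an average of dilations, and iteration gives (3.1).

Since $(Kr,r')=(r,r')-(\nabla Ur,\nabla Ur')$, the operator $K$ is self-adjoint. The linear part of $Kr$ at the origin is therefore $\lambda\ell(r)\cdot y$. Let $q$ be $Kr$ minus its first-order Taylor polynomial. Then $[q(s\,\cdot)]\le Cs^2[r]$. This is immediate for $s\ge1/2$, and for $s\le 1/2$ it follows from the interior bound on $\nabla^2q$. Now (3.1) with $k=1,2$ gives (3.2). ∎

Consequently, $W=\sum_{j\ge0}UK^j$ is well defined on $C^{1,\alpha}$, and

$$\|Wr\|_{2,\alpha}\le C[r],\qquad W(I-K)=U,\qquad \operatorname{div}Wr=\bar r-r. \tag{3.4}$$

Global convergence requires the following endpoint estimate.

**Lemma 3.2.** *For $\beta\in C^{1,\alpha}(\mathbb B)$,*

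$$\|\nabla W\beta\|_\infty\le C\big(1+\|\beta\|_\infty\log(e+[\beta])\big).$$

*Proof.* Campanato's estimate for the Dirichlet problem [6] gives $\|\nabla U\beta\|_{\mathrm{BMO}(\mathbb B)}\le C\|\beta\|_\infty$. With the energy estimate and the John–Nirenberg inequality, this yields $\|\nabla U\beta\|_{L^q}\le Cq\|\beta\|_\infty$ for $q\ge1$.

The function $K\beta$ is harmonic and lies in BMO, so $|\nabla K\beta(y)|\le C\|\beta\|_\infty/(1-|y|)$. By (3.1), the harmonic function $p=\sum_{j\ge1}(K^j\beta-\bar\beta)$ obeys the same gradient bound. Hence $|\nabla^2p(y)|\le C\|\beta\|_\infty/(1-|y|)^2$. Differentiating (3.3) gives

$$|\nabla Up(y)|\le C\|\beta\|_\infty\log\frac{e}{1-|y|}.$$

Since $W\beta=U\beta+Up$, we obtain $\|\nabla W\beta\|_{L^q}\le Cq\|\beta\|_\infty$. Compare $\nabla W\beta(y)$ with its mean over the points of $\mathbb B$ within distance $e^{-q}$ of $y$. This gives

$$|\nabla W\beta(y)|\le Cq\|\beta\|_\infty+Ce^{-q}[\beta].$$

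Take $q=\log(e+[\beta])$. ∎

### 3.2. The nonlinear step and the continuation path

By (2.4), we may assume $\mathcal M=\mathbb B$ and $f^{(0)}=\mathrm{id}$. Let

$$\mathcal D_R=\{f\in\mathrm{id}+X:\ \|f\|_{2,\alpha}\le R,\ J_f\ge1/R\}.$$

Its elements are diffeomorphisms of $\mathbb B$, since they have positive Jacobian and degree one.

For $f\in\mathcal D_R$, put $r=J_f/\mu-1$ and $H_f=J_f(\nabla f)^{-1}(\nabla f)^{-\top}$. The matrix $\nabla f\,H_f=\operatorname{cof}\nabla f$ is divergence-free. Thus $u=V_\mu(f)-f\in X$ solves

$$\operatorname{div}\big((1+r)\nabla u\,H_f\big)=-(\operatorname{cof}\nabla f)\nabla r. \tag{3.5}$$

Write $U_fr=(U(r\circ f^{-1}))\circ f$, and define $K_f$ and $W_f$ in the same way. Then $U_fr$ solves (3.5) with $1+r$ replaced by $1$, and $K_fr=r+\operatorname{trace}(\nabla U_fr\,(\nabla f)^{-1})$. For small $[r]$, Schauder estimates give

$$V_\mu(f)=f+U_fr+\mathcal O([r]^2),\qquad J_{V_\mu(f)}/\mu-1=K_fr+\mathcal O([r]^2). \tag{3.6}$$

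The remainders are measured in $C^{2,\alpha}$ and $C^{1,\alpha}$, respectively, with constants depending only on $R$ and $\alpha$.

The coefficients of the equation for $U_fr$ depend on $f$ in a Lipschitz manner. Subtracting the equations for $f,g\in\mathcal D_R$ shows that $U_f$ and $K_f$ are Lipschitz in operator norm. Lemma 3.1 and a telescoping sum then give

$$[K_f^jr]\le C\lambda^j[r],\qquad [(K_f^j-K_g^j)r]\le Cj\lambda^j\|f-g\|_{2,\alpha}[r].$$

In particular, $W_f$ is Lipschitz on $\mathcal D_R$. The seminorms $[r]_f=\sup_{j\ge0}(4/3)^j[K_f^jr]$ are uniformly equivalent to $[r]$ and satisfy

$$[K_fr]_f\le\tfrac34[r]_f,\qquad [r]_g\le(1+C\|f-g\|_{2,\alpha})[r]_f. \tag{3.7}$$

We next construct the path followed by the iterates when $N$ is large. Put $b_t=\partial_t\log\mu_t$.

**Lemma 3.3.** *The equation $\dot\gamma=-W_\gamma b_t$, $\gamma(0)=\mathrm{id}$, has a solution on $[0,1]$ with values in some $\mathcal D_R$.*

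*Proof.* Picard's theorem gives a local solution. Put $g=\gamma^{-1}$, $\beta=b_t\circ g$, and $u=-W\beta$, so that $\dot\gamma=u\circ\gamma$. By (3.4), $\partial_t\log(J_\gamma/\mu_t)=-\bar\beta$ is constant in space. Since $J_\gamma$ and $\mu_t$ have equal integrals, $J_\gamma=\mu_t$.

Let $\Lambda=e+\|g\|_{1,\alpha}$. The functions $g$ and $\beta$ are uniformly bounded. Interpolation and the chain rule give

$$\|\nabla g\|_\infty\le C\Lambda^{1/(1+\alpha)},\qquad [\beta]\le C\big(\Lambda+\|\nabla g\|_\infty^{1+\alpha}\big)\le C\Lambda.$$

By (3.4), Lemma 3.2, and interpolation,

$$\|u\|_{2,\alpha}\le C\Lambda,\qquad \|\nabla u\|_\infty\le C\log\Lambda,\qquad \|\nabla u\|_{0,\alpha}\le C\Lambda^{\alpha/(1+\alpha)}\log\Lambda.$$

Now $(\partial_t+u\cdot\nabla)\nabla g=-\nabla g\nabla u$. Estimating Hölder quotients along pairs of trajectories yields

$$\Lambda(t)\le C+C\int_0^t\big(\|\nabla u\|_\infty\Lambda+\|\nabla g\|_\infty\|\nabla u\|_{0,\alpha}\big)\le C+C\int_0^t\Lambda\log\Lambda.$$

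Thus $\Lambda$ and $\|u\|_{2,\alpha}$ stay bounded. Differentiating $\dot\gamma=u\circ\gamma$ and applying Gronwall's inequality bounds $\|\gamma\|_{2,\alpha}$. The solution remains in a fixed $\mathcal D_R$, so it extends to $t=1$. ∎

### 3.3. The sharp rate

We return to a general solid and put $\rho_0=(J_{f^{(0)}}/\mu)\circ(f^{(0)})^{-1}$.

**Theorem 3.4.** *There are $\delta_0>0$, depending only on $\alpha$, and $N_0$, depending on the data, with the following property. Suppose that either*

*(i) $N=1$ and $\delta:=[\rho_0]\le\delta_0$, or*

*(ii) $N\ge N_0$.*

*Then all iterates (2.3) are diffeomorphisms, and they converge to a mass-preserving diffeomorphism $F:\mathcal M\to\mathbb B$. For some $\mathbf a\in\mathbb R^3$ and some $C$ independent of $m$,*

$$\|f^{(m)}-F\|_{2,\alpha}\le C(2/3)^m,\qquad \big\|r_m\circ F^{-1}-(2/3)^m\,\mathbf a\cdot y\big\|_{1,\alpha}\le C(3/5)^m. \tag{3.8}$$

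*In case (i), $F\circ(f^{(0)})^{-1}=\mathrm{id}+\mathcal O(\delta)$ in $C^{2,\alpha}$ and $\mathbf a=\ell(\rho_0)+\mathcal O(\delta^2)$, with constants depending only on $\alpha$.*

*Proof.* Again assume $f^{(0)}=\mathrm{id}$. Write $f_m=f^{(m)}$ and $s_m=t_{m+1}-t_m$. Choose $R$ so that $\mathcal D_R$ contains a neighborhood, in $\mathrm{id}+X$, of the identity in case (i) and of $\gamma([0,1])$ in case (ii).

While the iterates remain in this neighborhood and $[r_m]$ is small, (3.6) and (3.7) give

$$r_{m+1}=K_{f_m}r_m-s_mb_{t_m}+\mathcal O([r_m]^2+s_m^2),\qquad [r_{m+1}]_{f_{m+1}}\le\tfrac45[r_m]_{f_m}+Cs_m. \tag{3.9}$$

In case (i), $s_m=0$ and $[r_m]\le C\delta(4/5)^m$. The total displacement is $\mathcal O(\delta)$, so the iterates never leave the neighborhood if $\delta_0$ is small.

In case (ii), $[r_0]\le C/N$, and (3.9) gives $[r_m]\le C/N$. Define $\widehat f_m=f_m+W_{f_m}r_m$. For $m\le N-2$, the identity $W_f(I-K_f)=U_f$ yields

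$$\begin{aligned}\widehat f_{m+1}-\widehat f_m&=U_{f_m}r_m+W_{f_m}(r_{m+1}-r_m)+\mathcal O(N^{-2})\\&=-N^{-1}W_{\widehat f_m}b_{t_m}+\mathcal O(N^{-2}).\end{aligned}$$

This is a consistent Euler scheme for $\gamma$. Gronwall's inequality gives $\|f_m-\gamma(t_m)\|_{2,\alpha}\le C/N$ for $m\le N-1$. Afterwards $s_m=0$, so the residual decays like $(4/5)^m$ and the remaining displacement is $\mathcal O(1/N)$. For large $N$, the iterates therefore never leave the neighborhood.

In both cases, $f_m$ converges to some $F\in\mathcal D_R$ with $J_F=\mu$.

To find the rate, apply (2.4) with $\iota=F^{-1}$. Now $\mu=1$ and $\|f_m-\mathrm{id}\|_{2,\alpha}\le C\sum_{j\ge m}[r_j]$. For $m\ge m_0:=N-1$,

$$r_m=K^{m-m_0}r_{m_0}+\sum_{j=m_0}^{m-1}K^{m-1-j}n_j,\qquad [n_j]\le C\big(\|f_j-\mathrm{id}\|_{2,\alpha}+[r_j]\big)[r_j].$$

Thus $[n_j]\le C(16/25)^j$. Since $16/25<\lambda$, Lemma 3.1 gives $[r_m]\le C\lambda^m$, and hence $[n_j]\le C(4/9)^j$. Applying (3.2) to each term proves (3.8) with

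$$\mathbf a=\lambda^{-m_0}\ell(r_{m_0})+\sum_{j\ge m_0}\lambda^{-j-1}\ell(n_j).$$

In case (i), the sum is $\mathcal O(\delta^2)$. The last change of coordinates alters $\ell(r_0)$ by $\mathcal O(\delta^2)$ as well. ∎

The rate is attained whenever $\mathbf a\ne0$. An example is $\mathcal M=\mathbb B$, $f^{(0)}=\mathrm{id}$, and $\mu=1+\delta y_1$ with small $\delta>0$.

**Remark 3.5.** Without smallness or continuation, the iterates can fold. For $\mathcal M=\mathbb B$ and $f^{(0)}=\mathrm{id}$, the first step solves $\operatorname{div}(\mu^{-1}\nabla g)=0$. Briane, Milton, and Nesi [4] construct a periodic scalar conductivity whose corrector matrix has negative determinant on a set of positive measure. Take $\mu^{-1}$ proportional to a close smooth approximation of this conductivity at a small period. The corrector theorem of homogenization then gives $J_g<0$ somewhere.

## 4. Convergence under mesh refinement

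Fix a sequence as in Theorem 3.4 and a number $\eta\in(0,1/8)$. Constants may depend on these and on $\kappa$, but not on the admissible mesh.

Extend $F$ to a $C^2$ bi-Lipschitz map near $\mathcal M$. By the path condition, $I_hF-F$ has Lipschitz constant $\mathcal O(h)$. For small $h$, the map $I_hF$ is therefore uniformly bi-Lipschitz onto a polyhedron $\mathbb B_h\subset\mathbb B$. The boundary vertices lie on $\mathbb S$, so

$$\mathbb B\setminus\mathbb B_h\subset\{|y|\ge1-Ch^2\}.$$

Transport the continuous iteration by $F$ and the discrete one by $I_hF$. We may then assume $\mathcal M_h=\mathbb B_h$, $\mu=1$, and $F=\mathrm{id}$.

Let $X_h\subset H_0^1(\mathbb B;\mathbb R^3)$ consist of the piecewise linear fields that vanish outside $\mathbb B_h$. The linearized step will be $Tw=w+U\operatorname{div}w$. For $w,\chi\in H_0^1$, it satisfies

$$(\nabla Tw,\nabla\chi)=(\nabla w,\nabla\chi)-(\operatorname{div}w,\operatorname{div}\chi)=(\operatorname{curl}w,\operatorname{curl}\chi). \tag{4.1}$$

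Define $T_h:X_h\to X_h$ by the same identity for $\chi\in X_h$. It is nonexpansive in $H_0^1$. This does not suffice to exclude folding, because the inverse inequality in three dimensions loses $h^{-3/2}$. We need a polynomial bound for $T_h^n$ in a stronger norm.

### 4.1. Weighted stability

For $y_0\in\mathbb B$ and $h\le d\le1$, put

$$\zeta(y)=(|y-y_0|^2+d^2)^{-\theta/2},\qquad\theta=\tfrac32-\eta,\qquad \|w\|_*=\|\zeta^{-1}\nabla w\|+\|\zeta^{-1}\nabla^2w\|.$$

Then $\|\zeta\|\le C$ and $|\nabla^k\zeta|\le Cd^{-k}\zeta$ for $k=1,2$. In particular, $\zeta$ is comparable to a constant on sets of diameter $\mathcal O(h)$, and

$$\|\nabla\chi\|_\infty\le Ch^{-3/2}d^{\theta}\sup_{y_0}\|\zeta\nabla\chi\|,\qquad\chi\in X_h. \tag{4.2}$$

The weights $\zeta^{\pm2}$ belong to the Muckenhoupt class $A_2$, uniformly in $y_0$ and $d$. The Hardy–Littlewood maximal operator $\mathsf M$ is therefore bounded on both weighted $L^2$ spaces.

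Let $G\in C^1(\mathbb B)$ be a symmetric positive definite matrix field, and let $w\in H_0^1$. By [5, Theorem 2.5],

$$\operatorname{div}(\nabla w\,G)=\operatorname{div}\Phi\quad\Longrightarrow\quad\|\zeta^{\pm1}\nabla w\|\le C\|\zeta^{\pm1}\Phi\|. \tag{4.3}$$

We also have

$$\operatorname{div}(\nabla w\,G)=\psi\quad\Longrightarrow\quad\|w\|_*\le C\|\zeta^{-1}\psi\|. \tag{4.4}$$

Indeed, the Newtonian potential gives $\psi=\operatorname{div}\Phi$ with $|\Phi|\le C\,\mathsf M\psi$, which bounds $\nabla w$. The derivative of $w$ along a smooth divergence-free field tangent to $\mathbb S$ lies in $H_0^1$. It solves the equation in (4.3) with $|\Phi|\le C(|\psi|+|\nabla w|)$. Apply this to the three rotation fields and to three compactly supported fields that equal the coordinate vectors on $\{|y|\le1/2\}$. The equation itself controls the remaining radial second derivative.

**Lemma 4.1.** *For $w\in H_0^1$ and all $j\ge0$,*

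$$\|\zeta\nabla T^jw\|\le C\|\zeta\nabla w\|,\qquad\|T^jw\|_*\le C\|w\|_*.$$

*Proof.* Put $r=\operatorname{div}w$ and $p=Kr$. Then $T^jw=w+U\sum_{i<j}K^ir$, and $p$ is harmonic with $p(0)=0$.

For $0\le s\le1$, the ball of radius $1-s|y|$ about $sy$ lies in $\mathbb B$ and contains $y$. The mean value property gives $|p(sy)|\le C\,\mathsf Mp(y)$ and $|\nabla p(sy)|\le C\,\mathsf M(\nabla p)(y)$. For $s\le1/2$, interior estimates also give $|p(sy)|\le Cs\|p\|_{L^1}\le Cs\,\mathsf Mp(y)$. Hence (3.1) implies

$$\sum_{i\ge1}|K^ir|\le C\,\mathsf Mp,\qquad\sum_{i\ge1}|\nabla K^ir|\le C\,\mathsf M(\nabla p).$$

Both assertions follow from (4.3), (4.4), and the maximal inequality. ∎

**Lemma 4.2.** *There is a linear operator $Q:H_0^1\to X_h$ such that*

$$\|\zeta\nabla(w-Qw)\|+h^{-1}\|\zeta(w-Qw)\|\le C\|\zeta\nabla w\|,\qquad\|\zeta^{-1}\nabla(w-Qw)\|\le Ch\|w\|_*.$$

*Proof.* We adapt the Scott–Zhang construction [17]. At an interior vertex, average $w$ over a concentric ball of radius $ch$. At a boundary vertex $v$, average $(4-6t)w$ over the spherical cap on which $t=(1-y\cdot v)/h^2\in[0,1]$.

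The variable $t$ is uniformly distributed on this cap, so both rules reproduce the values of affine functions. The second rule gives zero on $H_0^1$. Apply the scaled trace inequality and the Bramble–Hilbert lemma on the convex patches $\mathbb B\cap B(v,Ch)$. This proves the estimates on $\mathbb B_h$.

On $\Sigma=\mathbb B\setminus\mathbb B_h$ we have $Qw=0$. Radial integration and the trace inequality on concentric spheres give

$$\|\zeta w\|_{L^2(\Sigma)}\le Ch^2\|\zeta\nabla w\|,\qquad\|\zeta^{-1}\nabla w\|_{L^2(\Sigma)}\le Ch\|\zeta^{-1}\nabla w\|_{H^1}.$$

Since $|\nabla\zeta^{-1}|\le C(|y-y_0|^\theta+d^\theta)/|y-y_0|$, the last norm is at most $C\|w\|_*$ by the Hardy inequalities

$$\big\||y-y_0|^{a-1}\phi\big\|\le C\big\||y-y_0|^a(|\phi|+|\nabla\phi|)\big\|,\qquad a=0,\ \theta.$$

To obtain these, bound $|\phi|$ by the first-order Riesz potential of $(|\phi|+|\nabla\phi|)\mathbf 1_{\mathbb B}$. Then use the Stein–Weiss inequality [18], which applies for $-1/2<a<3/2$. ∎

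The next lemma requires no inf-sup condition on the mesh.

**Lemma 4.3.** *(a) Let $w_h\in X_h$ satisfy $(\nabla w_h\,G,\nabla\chi)=(\Phi,\nabla\chi)$ for all $\chi\in X_h$. If $d\ge C_Gh$, then $\|\zeta\nabla w_h\|\le C_G\|\zeta\Phi\|$.*

*(b) There is $C_*$ such that, for $n\ge1$, $d\ge C_*n^2h$, and $w_h\in X_h$,*

$$\|\zeta\nabla T_h^nw_h\|\le Cn\|\zeta\nabla w_h\|.$$

*Proof.* We treat both parts together.

For (a), take $n=1$, $\mathfrak a(u,w)=(\nabla u\,G,\nabla w)$, and $\mathfrak b=0$. Put $u_0=u_{h,0}=0$ and $u_{h,1}=w_h$, and let $u_1$ solve the continuous problem.

For (b), take $\mathfrak a(u,w)=(\nabla u,\nabla w)$ and $\mathfrak b(u,w)=(\operatorname{curl}u,\operatorname{curl}w)$. Put $u_j=T^jw_h$ and $u_{h,j}=T_h^jw_h$.

In either case, $e_j=u_j-u_{h,j}$ satisfies

$$e_0=0,\qquad\mathfrak a(e_{j+1},\chi)=\mathfrak b(e_j,\chi)\quad(\chi\in X_h). \tag{4.5}$$

Define

$$\xi_j=Qu_j-u_{h,j},\qquad Y=\max_{j\le n}\|\zeta\nabla u_j\|,\qquad Z=Y+\max_{j\le n}\|\zeta\nabla\xi_j\|.$$

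By (4.3) and Lemma 4.1, it suffices to prove $Z\le CnY$.

We first use duality. For $1\le k\le n$, let $z_k\in H_0^1$ solve $\mathfrak a(\cdot,z_k)=(\cdot,\zeta^2e_k)$, and put $z_j=T^{k-j}z_k$ for $1\le j\le k$. By (4.4) and Lemma 4.1, $\|z_j\|_*\le C\|\zeta e_k\|$. Telescoping, (4.5), and Lemma 4.2 give

$$\|\zeta e_k\|^2=\sum_{j=1}^k\big\{\mathfrak a(e_j,z_j-Qz_j)-\mathfrak b(e_{j-1},z_j-Qz_j)\big\}\le CnhZ\|\zeta e_k\|.$$

With $\varrho=nh/d\le1$, it follows that

$$d^{-1}\|\zeta\xi_j\|\le C\varrho Z,\qquad 0\le j\le n. \tag{4.6}$$

Next, take $\chi=I_h(\zeta^2\xi_{j+1})$ in (4.5). Since $\xi_{j+1}$ is affine on each tetrahedron,

$$\|\zeta^{-1}\nabla(\zeta^2\xi_{j+1}-\chi)\|\le Ch\big(d^{-1}\|\zeta\nabla\xi_{j+1}\|+d^{-2}\|\zeta\xi_{j+1}\|\big)\le C\varrho Z.$$

By (4.6), moving one factor $\zeta$ between the arguments of either form costs at most $C\varrho Z^2$. The terms containing $u_j-Qu_j$ or $u_{j+1}-Qu_{j+1}$ cost at most $CYZ$. Thus $E_j=\mathfrak a(\zeta\xi_j,\zeta\xi_j)$ satisfies

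$$E_{j+1}\le\mathfrak b(\zeta\xi_j,\zeta\xi_{j+1})+C(\varrho Z^2+YZ)\le\tfrac12(E_j+E_{j+1})+C(\varrho Z^2+YZ).$$

Since $E_0\le CY^2$, summation and (4.6) yield $Z^2\le Cn\varrho Z^2+CnYZ$. The first term on the right is absorbed when $n^2h/d$ is small. ∎

### 4.2. Bijectivity and error estimates

**Theorem 4.4.** *Assume (i) or (ii) of Theorem 3.4, and let $0<\eta<1/8$. There are $C,h_0>0$ such that the following holds on every admissible mesh with $h\le h_0$. For $m\le h^{-1/8}$, Algorithm 2.1 is well defined, $f_h^{(m)}:\mathcal M_h\to\mathbb B_h$ is an orientation-preserving homeomorphism, and*

$$\begin{aligned}\|\nabla(f_h^{(m)}-I_hf^{(m)})\|&\le C(m+1)h,\\ \|\nabla(f_h^{(m)}-I_hf^{(m)})\|_\infty&\le C(m+1)^5h^{1-\eta}.\end{aligned} \tag{4.7}$$

*In particular, for $m=\lceil\log_{3/2}(1/h)\rceil$,*

$$\|\nabla(f_h^{(m)}-I_hF)\|_\infty+\max_\tau\Big|\frac{|f_h^{(m)}(\tau)|}{\mu(\tau)}-1\Big|\le Ch^{1-\eta}. \tag{4.8}$$

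*Proof.* Fix $1\le n\le h^{-1/8}+1$. Put $d=C_*n^2h$ and $\delta=\delta_1/n^2$, where $C_*$ is a large constant and $\delta_1$ a small one. For small $h$, we have $d\le1$ and $h\le\delta$.

Let $e_j=f_h^{(j)}-I_hf^{(j)}\in X_h$ and $x_j=\|\zeta\nabla e_j\|$. Assume inductively that $\|\nabla e_j\|_\infty\le\delta$ for $j\le m<n$.

Let $G_j=A(\nabla f^{(j)})/\mu_{t_j}$, and let $G_{h,j}$ be the corresponding discrete coefficient. Then

$$|G_j-I|\le C\lambda^j,\qquad |G_{h,j}-G_j|\le C(h+|\nabla e_j|).$$

In particular, $G_{h,j}$ is positive definite, so the next iterate exists. Subtracting the continuous and discrete equations gives

$$(\nabla e_{j+1}\,G_{h,j},\nabla\chi)=-\big(\nabla f^{(j+1)}(G_{h,j}-G_j)+\mathcal O(h),\nabla\chi\big),\qquad\chi\in X_h, \tag{4.9}$$

where the remainder is bounded pointwise.

Apply Lemma 4.3(a) with $G=I$ for large $j$, and with $G=G_j$ for the finitely many other indices. The small difference $G_{h,j}-G$ is absorbed. We obtain

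$$x_{j+1}\le C(x_j+h). \tag{4.10}$$

The derivative of $A$ at $I$ is $P\mapsto2(\operatorname{trace}P)I-P-P^\top$. Also, $((\nabla e)^\top,\nabla\chi)=(\operatorname{div}e,\operatorname{div}\chi)$ on $H_0^1$. Therefore (4.9) can be written as

$$(\nabla(e_{j+1}-T_he_j),\nabla\chi)=(\Phi_j,\nabla\chi),\qquad |\Phi_j|\le Ch+C(\lambda^j+\delta)(|\nabla e_j|+|\nabla e_{j+1}|).$$

Duhamel's formula, both parts of Lemma 4.3, and (4.10) imply

$$\frac{x_k}{k+1}\le C(k+1)h+C\sum_{j<k}(j+1)(\lambda^j+\delta)\frac{x_j}{j+1},\qquad k\le m+1.$$

The sum $\sum_{j<n}(j+1)(\lambda^j+\delta)$ is bounded independently of $n$. Gronwall's inequality gives $x_k\le C(k+1)^2h$, uniformly in $y_0$. By (4.2),

$$\|\nabla e_{m+1}\|_\infty\le Cn^5h^{1-\eta}.$$

This is at most $\delta$ for small $h$, because $n^7h^{1-\eta}\le Ch^{1/8-\eta}$. The induction closes, and the choice $n=m+1$ gives the second estimate in (4.7).

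With $\zeta=1$, the same calculation and the nonexpansiveness of $T_h$ give $x_{j+1}\le(1+C\lambda^j+C\delta)x_j+Ch$. This proves the first estimate.

The maps $f^{(m)}$ are uniformly bi-Lipschitz. By (4.7) and the path condition, $f_h^{(m)}-f^{(m)}$ has a uniformly small Lipschitz constant. Hence $f_h^{(m)}$ is injective and preserves orientation. It fixes $\partial\mathbb B_h$, so its image is $\mathbb B_h$. Finally, (4.8) follows from (3.8) and from (4.7) with $\eta/2$ in place of $\eta$. ∎

**Remark 4.5.** The algorithm in [11] obtains its initial map from one solve with $L_V(\mathrm{id})$. If $f^{(0)}=V_\mu(\mathrm{id})$ is a diffeomorphism satisfying (i), the theorem covers this initialization too. Indeed, the argument for (4.10) gives $x_0\le Ch$, which is all the proof needs.

**Remark 4.6.** If $\mathbf a\ne0$, then (3.8) and (4.7) show that the discrete distortion is of exact order $(2/3)^m$ until it approaches the discretization error. On the other hand, inserting the interpolant of a smooth, compactly supported, divergence-free field into (4.1) shows that $T_h$ has an eigenvalue at least $1-Ch^2$. These two rates are consistent with the fast initial decay and the long tail reported in [11].

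## 5. The projected gradient method for mass transport

Let $\mu=1$. The OMT problem is to minimize $\mathcal C(f)=\int_{\mathcal M}|x-f(x)|^2dx$ over volume-preserving maps onto $\mathbb B$. We denote the minimum by $\mathcal C_{\mathrm{opt}}$. A volume-preserving map is optimal exactly when it, or equivalently its inverse, is the gradient of a convex function [3].

Let $\Pi(\bar f)=\lim_jV_1^j(\bar f)$, with the boundary map held fixed. The continuous form of the VOMT algorithm [11, Section 5] is

$$f^{(0)}=\Pi(\mathrm{id}),\qquad f^{(m+1)}=\Pi\big((1-t_m)f^{(m)}+t_m\,\mathrm{id}\big), \tag{5.1}$$

where each output is followed by the rotation that minimizes its cost. In this section, $m$ counts outer iterations and $t_m\in[0,1]$ are arbitrary step sizes. Exact line search gives $t_m=1$.

We take the gradient of $\mathcal C$ in the mass-weighted inner product. The Euclidean gradient used in [11] contains an additional vertex weight. The two give the same step when these weights are equal.

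### 5.1. The derivative of the projector

For $v\in C^{2,\alpha}(\mathbb B;\mathbb R^3)$, the *Stokes projection* $Sv\in X$ is the unique divergence-free field for which $\Delta(Sv-v)$ is a gradient. It annihilates harmonic fields. By (3.4),

$$Sw=w+W\operatorname{div}w,\qquad w\in X. \tag{5.2}$$

**Theorem 5.1.** *On $\mathbb B$ with the identity boundary map, $\Pi$ is analytic near $\mathrm{id}$ in $C^{2,\alpha}$, and $D\Pi(\mathrm{id})=S$. Consequently, if $f:\mathcal M\to\mathbb B$ is a volume-preserving $C^{2,\alpha}$ diffeomorphism with the prescribed boundary map, and $g=f^{-1}$, then*

$$\Pi\big((1-t)f+t\,\mathrm{id}\big)=f+t\,(Sg)\circ f+\mathcal O(t^2).$$

*The first-order term vanishes if and only if $\operatorname{curl}g$ is harmonic.*

*Proof.* Since $A$ is polynomial, $V_1$ extends holomorphically to complex-valued maps near $\mathrm{id}$. After one step, the map has the prescribed boundary values and its residual has mean zero. Expanding (3.5) about the identity gives

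$$\|V_1(f)-f\|_{2,\alpha}\le C[r],\qquad r_{\mathrm{new}}=Kr+\mathcal O(\|f-\mathrm{id}\|_{2,\alpha}[r]),$$

also for complex $f$. Thus $[r]_{\mathrm{id}}$ contracts by $4/5$, and $V_1^j$ converges uniformly on a complex neighborhood of $\mathrm{id}$. The limit is holomorphic, and the derivatives converge.

Linearizing (2.2) shows that $w=DV_1(\mathrm{id})v\in X$ solves $\Delta w=\Delta v-\nabla\operatorname{div}v$. On $X$, this derivative is $T$. Therefore

$$D\Pi(\mathrm{id})v=\lim_jT^jw=w+W\operatorname{div}w=Sw=Sv.$$

The expansion follows from (2.4) with $\iota=g$, because $S(\mathrm{id})=0$. Finally, $Sg=0$ exactly when $\Delta g$ is a gradient. ∎

Optimality requires the stronger condition $\operatorname{curl}g=0$. For example, let $g(y)=y+c\,y_2y_3\mathbf e_1$ with $c\neq0$, and let $\mathcal M=g(\mathbb B)$. A direct calculation gives $\operatorname{div}A((1-t)I+t\nabla g)=0$ for every $t$. Thus $g^{-1}$ is a nonoptimal fixed point for every step size.

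### 5.2. The excess transport cost

We now use the boundary map prescribed in [11]. This is the area-preserving OMT map, which has least quadratic cost among maps $\partial\mathcal M\to\mathbb S$ that preserve normalized area.

Let $\varphi=\sum_{k\ge2}\varphi_k\ne0$ be a smooth function on $\mathbb S$, where $\varphi_k$ is a spherical harmonic of degree $k$. The omitted degrees correspond to scaling and translation. Let $\mathcal M_\varepsilon$ be bounded by the radial graph of $c_\varepsilon(1+\varepsilon\varphi)$, where $c_\varepsilon=1+\mathcal O(\varepsilon^2)$ makes its volume equal to $|\mathbb B|$.

**Theorem 5.2.** *For small $\varepsilon>0$, the iteration (5.1) on $\mathcal M_\varepsilon$, with the area-preserving OMT boundary map, is well defined. Uniformly in $m$ and in the step sizes,*

$$\begin{aligned}\mathcal C(f^{(m)})&=\varepsilon^2\sum_{k\ge2}\Big(1+\frac{(k-1)^2}{(k+1)(2k+5)}\Big)\frac{\|\varphi_k\|^2}{k}+\mathcal O(\varepsilon^3),\\ \mathcal C_{\mathrm{opt}}&=\varepsilon^2\sum_{k\ge2}\frac{\|\varphi_k\|^2}{k}+\mathcal O(\varepsilon^3).\end{aligned}$$

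*Hence $\mathcal C(f^{(m)})/\mathcal C_{\mathrm{opt}}$ tends to a number in $[28/27,\,3/2)$ as $\varepsilon\to0$. Both bounds are sharp.*

*Proof.* Expansions of maps are in $C^{2,\alpha}$.

*The boundary map.* Seek its inverse in the form $\psi(y)=\nabla_{\mathbb S}\chi+\sigma y$, where $\chi\in C^{3,\alpha}(\mathbb S)$ has mean zero. The condition $\psi(y)\in\partial\mathcal M_\varepsilon$ determines $\sigma$ smoothly, and $\sigma=1+\varepsilon\varphi$ up to terms quadratic in $(\varepsilon,\nabla_{\mathbb S}\chi)$.

Require the area Jacobian of $\psi$ to be a constant $1+c$. The linearized equation is $\Delta_{\mathbb S}\chi+2\varepsilon\varphi=c$. The implicit function theorem gives a solution with

$$\psi=\mathrm{id}+\varepsilon\xi+\mathcal O(\varepsilon^2),\qquad\xi=\sum_k\Big(\varphi_k\,y+\frac{2}{k(k+1)}\nabla_{\mathbb S}\varphi_k\Big).$$

On $\mathbb S$, the map $\psi$ is the gradient of

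$$\tfrac12|x|^2+\chi(x/|x|)+(|x|-1)\big(\sigma(x/|x|)-1\big).$$

Cutting off the last two terms away from $\mathbb S$ gives a strictly convex $C^2$ function on $\mathbb R^3$. By Kantorovich duality, $\psi$ induces the unique optimal transport between the two surfaces.

*The initial map.* Extend $\psi$ to a diffeomorphism $\iota=\mathrm{id}+\mathcal O(\varepsilon)$ from $\mathbb B$ onto $\mathcal M_\varepsilon$. By (2.4) and Schauder estimates, $V_1(\mathrm{id})\circ\iota=\mathrm{id}+\mathcal O(\varepsilon)$. Theorem 3.4(i) shows that $\Pi(\mathrm{id})$ exists and that its inverse is $g=\mathrm{id}+\mathcal O(\varepsilon)$.

Pull back by $g$. Then $\Pi(g)=\mathrm{id}$ and $J_g=1$. By Theorem 5.1,

$$S(g-\mathrm{id})=\mathcal O(\varepsilon^2),\qquad[\operatorname{div}(g-\mathrm{id})]=\mathcal O(\varepsilon^2). \tag{5.3}$$

Subtracting a harmonic extension and using (5.2) gives, for any field $w$,

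$$\|w\|_{2,\alpha}\le C\big(\|Sw\|_{2,\alpha}+[\operatorname{div}w]+\|w\|_{C^{2,\alpha}(\mathbb S)}\big).$$

Therefore $g=\mathrm{id}+\varepsilon v+\mathcal O(\varepsilon^2)$, where $\operatorname{div}v=0$, $\Delta v$ is a gradient, and $v|_{\mathbb S}=\xi$.

*The later iterates.* Write $f^{(m)}\circ g=R_m(\mathrm{id}+w_m)$, where $R_m$ is the optimal rotation, $w_m\in X$, and $w_0=0$. Suppose $\|w_m\|_{2,\alpha}\le\varepsilon$. Since the cost is $\mathcal O(\varepsilon^2)$, we have $R_m=I+\mathcal O(\varepsilon)$. The identity $A(R^\top P)=A(P)$ gives

$$\mathrm{id}+w_{m+1}=\Pi(\mathrm{id}+w_m+t_md_m),\qquad d_m=R_m^\top g-\mathrm{id}-w_m=\mathcal O(\varepsilon).$$

Since $S$ annihilates linear fields, (5.3) gives $S(R_m^\top g-\mathrm{id})=\mathcal O(\varepsilon^2)$. Since $\mathrm{id}+w_m$ preserves volume, it is fixed by $\Pi$, and (5.2) gives $Sw_m=w_m+\mathcal O(\varepsilon^2)$. Theorem 5.1 now yields

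$$w_{m+1}=w_m+t_mSd_m+\mathcal O(t_m\varepsilon^2)=(1-t_m)w_m+\mathcal O(t_m\varepsilon^2).$$

By induction, $\|w_m\|_{2,\alpha}\le C\varepsilon^2$ for every $m$.

*The cost of the iterates.* Let $p_k$ be the homogeneous harmonic extension of $\varphi_k$, and put

$$z_k=\big((k+3)|y|^2-(k+1)\big)\nabla p_k-2kp_k\,y.$$

Then $\operatorname{div}z_k=0$, and $\Delta z_k$ is a multiple of $\nabla p_k$. For $\omega\in\mathbb S$,

$$z_k(s\omega)=s^{k-1}\Big(k(k+1)(s^2-1)\varphi_k\,\omega+\big((k+3)s^2-k-1\big)\nabla_{\mathbb S}\varphi_k\Big). \tag{5.4}$$

Matching the boundary values gives

$$v=\nabla q+z,\qquad q=\sum_k\frac{p_k}{k},\qquad z=-\sum_k\frac{k-1}{2k(k+1)}z_k.$$

The field $z$ is smooth, divergence-free, and tangent to $\mathbb S$, so it is orthogonal to gradients. Terms of different degrees are orthogonal. Using $\|\nabla_{\mathbb S}\varphi_k\|^2=k(k+1)\|\varphi_k\|^2$ and integrating (5.4), we find

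$$\|\nabla p_k\|^2=k\|\varphi_k\|^2,\qquad\|z_k\|^2=\frac{4k(k+1)}{2k+5}\|\varphi_k\|^2.$$

On each sphere, the tangential part of $v$ is a surface gradient. Hence $v$ is orthogonal to infinitesimal rotations, and

$$\mathcal C(f^{(m)})=\min_R\|g-R(\mathrm{id}+w_m)\|^2=\varepsilon^2\big(\|\nabla q\|^2+\|z\|^2\big)+\mathcal O(\varepsilon^3).$$

This is the first formula.

*The optimal cost.* Compose $g$ with the flow of $z$ at time $-\varepsilon$. The result is a volume-preserving map from $\mathbb B$ onto $\mathcal M_\varepsilon$ of the form $\mathrm{id}+\varepsilon\nabla q+\mathcal O(\varepsilon^2)$. Thus $\mathcal C_{\mathrm{opt}}\le\varepsilon^2\|\nabla q\|^2+\mathcal O(\varepsilon^3)$.

Conversely, let $g^*:\mathbb B\to\mathcal M_\varepsilon$ be optimal, and extend $q$ to a function in $C_c^2(\mathbb R^3)$. Taylor expansion of $\int q\circ g^*=\int q\circ g$ gives

$$(\nabla q,g^*-\mathrm{id})=\varepsilon\|\nabla q\|^2+\mathcal O(\varepsilon^2).$$

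The Cauchy–Schwarz inequality gives the matching lower bound.

Finally, $(k-1)^2/((k+1)(2k+5))$ equals $1/27$ at $k=2$ and increases to $1/2$. ∎

**Remark 5.3.** The gap remains if competitors must use the same boundary map. To see this, replace $z$ in the upper bound by compactly supported divergence-free approximations in $L^2$. The resulting costs are $\mathcal C_{\mathrm{opt}}+o(\varepsilon^2)$. Thus the convergence to the optimal cost in [11, Section 5], obtained there under assumptions on the projector, fails for (5.1).

### 5.3. A convergent modification

The method (5.1) takes its gradient in $L^2$ but projects in $H^1$. We correct this by using the direction of Angenent, Haker, and Tannenbaum [1] and letting the boundary slide.

Given a volume-preserving diffeomorphism $f$ with inverse $g$, solve one Neumann problem to write

$$g=\nabla q+z,\qquad\operatorname{div}z=0,\qquad z\cdot y=0\ \text{ on }\mathbb S.$$

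Put $\bar f=f+z\circ f$. The next iterate is $\Pi(\bar f)$, computed with the boundary map $\bar f/|\bar f|$.

**Theorem 5.4.** *Let $f^{(0)}:\mathcal M\to\mathbb B$ be a volume-preserving diffeomorphism for which $\varepsilon=\|(f^{(0)})^{-1}-\mathrm{id}\|_{2,\alpha}$ is sufficiently small. Then the modified iterates converge to the OMT map $f^*$, and*

$$\|f^{(m)}-f^*\|_{2,\alpha}\le(C\varepsilon)^{m+1}.$$

*Proof.* Suppose the current inverse satisfies $g=\mathrm{id}+\mathcal O(\varepsilon)$. The Schauder estimate for the div–curl system on the ball gives

$$\delta:=\|z\|_{2,\alpha}\le C\|\operatorname{curl}g\|_{1,\alpha}\le C\varepsilon.$$

After pulling back by $g$, we have $\bar f=\mathrm{id}+z$. Its residual is $\mathcal O(\delta^2)$ because $\operatorname{div}z=0$. Normalization changes its boundary values by $\mathcal O(\delta^2)$ because $z$ is tangent to $\mathbb S$.

By (3.5) with these boundary values, the first VSEM step moves $\bar f$ by $\mathcal O(\delta^2)$ and produces a diffeomorphism of $\mathbb B$. By Theorem 3.4(i), the remaining steps move it by $\mathcal O(\delta^2)$ in total. The new iterate is therefore $\phi\circ f$, where $\phi=\mathrm{id}+z+\mathcal O(\delta^2)$.

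Its inverse $g_+=g\circ\phi^{-1}$ satisfies, in $C^{1,\alpha}$,

$$(\nabla g_+)\circ\phi=\nabla g\,(\nabla\phi)^{-1}=\nabla g-\nabla z+\mathcal O(\varepsilon\delta)=\nabla^2q+\mathcal O(\varepsilon\delta).$$

Taking antisymmetric parts gives $\|\operatorname{curl}g_+\|_{1,\alpha}\le C\varepsilon\|\operatorname{curl}g\|_{1,\alpha}$.

The increments of $f$ are $\mathcal O(\delta)$ and sum to $\mathcal O(\varepsilon)$. This closes the induction and gives the stated rate. The inverse of the limit is curl-free with derivative close to $I$. It is thus the gradient of a convex function, and the limit is optimal. ∎

## 6. Concluding remarks

The Stokes system on the ball governs both algorithms of [11]. Its spectrum gives VSEM the rate $2/3$. With a finite continuation, this yields bijective, nearly volume-preserving maps on all sufficiently fine admissible meshes after logarithmically many linear solves. The same structure makes the VSEM projector orthogonal in $H^1$ to first order, so the projected gradient method misses the optimal map.

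The constants $N_0$ and $h_0$ are not explicit, and Theorem 4.4 does not describe the limit $m\to\infty$ on a fixed mesh. Theorems 5.2 and 5.4 concern the continuous methods on nearly spherical solids. A mesh-refinement analysis of the modified transport step remains open.
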